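# Trajectory Reuse and the Minimax Regret of Risk-Sensitive Reinforcement Learning from Corrupted Human Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** A risk-averse learner depends on rare trajectories, and an adversary can aim its label flips at exactly those. The existing regret bound for conditional value-at-risk (CVaR) at level $\alpha$ multiplies the flip budget $C$ by $1/\alpha$ and requires a bound on $C$. We show that both costs come from showing each trajectory to an annotator only once. We let the learner request $M$ comparisons over $K$ episodes and use each executed trajectory at most $R$ times. For linear rewards and known transitions, we determine the minimax regret up to logarithms for every $M,R,C$ and every law-invariant coherent risk measure. For CVaR with $M=K$ and normalized rewards, it is

$$\widetilde\Theta\Big(\min\Big\{K,\ \frac d\kappa\sqrt{\frac K{\alpha_R}}+\frac{dC}{\kappa\alpha_R}+\frac d\alpha\Big\}\Big),\qquad \alpha_R=\min\{1,\alpha R\},$$

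where $d$ is the dimension and $\kappa$ is the slope of the preference link. We also determine the price of not knowing $C$ for CVaR, which decays as $1/R$. With unlimited reuse, an unweighted estimator attains the optimal rate for all $C$ without tuning. The upper bounds cover general reward classes and extend to unknown tabular transitions.

## I. Introduction

Reinforcement learning from human feedback (RLHF) infers a reward from comparisons of trajectories, and some of these comparisons may be malicious. When the objective is a tail risk, a few rare trajectories decide which policy is best. Corrupting their labels is therefore unusually cheap.

Ni and Lai [1] studied this problem for static CVaR, comparing each executed trajectory once with a fixed reference. Given a bound $C$ on the number of flips, their algorithm has regret $\widetilde O\big(\frac d\kappa\sqrt{K/\alpha}+\frac{dC}{\kappa\alpha}\big)$. This guarantee is vacuous once the corrupted fraction exceeds about $\alpha/d$. Knowledge of $C$ also appears indispensable, because adapting to an unknown budget is impossible even in risk-neutral bandits when the adversary sees the learner's action [3], [4].

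Are these costs inherent in risk aversion? In practice, comparisons are often selected from stored trajectories [2]. We make this resource explicit and determine what it is worth.

**Our contribution:** We allow $M\le K$ comparisons and at most $R$ uses of each executed trajectory. The protocol of [1] has $M=K$ and $R=1$. A coherent risk measure enters the answer only through the weight $g(p)$ that it gives to a unit loss of probability $p$. Put

$$\omega(z)=\sup_{0<t\le1}t\,g(z/t^2),\quad \nu=\frac M{RK},\quad x=\min\Big\{1,\frac{d^2}{\kappa^2B^2M}\Big\},\quad y=\min\Big\{1,\frac{dC}{\kappa BM}\Big\},$$

where $B$ is the reward scale. We prove that the minimax regret is

$$\widetilde\Theta\Big(BK\big[\sqrt x+y+\omega(\nu x)+g(\nu y)+g(d/K)\big]\Big).\tag{1}$$

The first two terms are the risk-neutral costs of noise and corruption. The next two describe their amplification by risk, which reuse reduces through $\nu$. The last is the cost of encountering the rare trajectories at all. The table gives examples for $M=K$ and constant $B,\kappa$, omitting logarithms and the cap $K$.

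| Risk measure | $g(p)$ | Minimax regret |
|---|---|---|
| Mean | $p$ | $d\sqrt K+dC$ |
| $\mathrm{CVaR}_\alpha$ | $\min\{1,p/\alpha\}$ | $d\sqrt{K/\alpha_R}+dC/\alpha_R+d/\alpha$ |
| Mean–semideviation | $\asymp\sqrt p$ | $d\sqrt K+dC+\sqrt{dCK/R}$ |
| Power distortion, $\gamma<1/2$ | $p^\gamma$ | $d\sqrt K+dC+K^{1-\gamma}\big(d+\frac{d^2+dC}R\big)^\gamma$ |

Three consequences follow for CVaR with $M=K$.

1. About $1/\alpha$ uses per trajectory are necessary and sufficient to remove the amplification.
2. Guarding against $\bar C$ flips when fewer occur costs $\widetilde\Theta(d\bar C/(\kappa\alpha R))$. Hence $R\approx\sqrt K/\alpha$ makes knowledge of the budget unnecessary.
3. With unlimited reuse, neither uncertainty weights nor a confidence radius is needed.

Our algorithm always queries the most uncertain stored trajectory. Its planner trusts the estimate on trajectories that are at most twice as uncertain as the buffer, and is optimistic only about the others. We prove that such *surprising* trajectories are rare on every sample path. Only they pay the price of risk, and only their bonus depends on the declared budget.

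**Related work:** Uncertainty weighting is due to He et al. [4]. It was extended to comparisons in [5] and to general classes in [6], and we use it in that form. The optimal rates in [4]–[6] require the budget as an input. Repeating uncertain comparisons is the basis of the preference-to-reward interface of [7], and [8] selects queries from stored batches. Both assume clean labels. Several labels for the current trajectory are used in [9], [10], with expected-value objectives and per-trajectory or per-source budgets. Separating queries from actions is known to help in finite-armed bandits [11], [12]. CVaR regret with observed rewards is studied in [13], [14].

Our query rule is the greedy design rule of [15], and our counting argument is related to online ellipsoidal rounding [16]. The lower bounds adapt the hypercube of [17] and the hidden arm of [3]. To our knowledge, neither (1) nor the trade-off between reuse and knowledge of the budget was known.

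**Outline:** Sections II and III give the definitions, and Section IV gives the algorithm. Section V presents matching upper and lower bounds for known transitions. Section VI treats unknown transitions, and Section VII concludes. Proofs are in the appendices.

## II. Preliminaries

### A. Episodic Markov Decision Processes

The MDP has $S$ states, $A$ actions, horizon $H$, a fixed initial state and kernels $P^\star=(P^\star_h)_{h\le H}$. The learner interacts with it for $K\ge2$ episodes. Policies may be randomized and history dependent. The finite set of trajectories $\tau=(s_1,a_1,\dots,s_H,a_H,s_{H+1})$ is denoted by $\mathcal T$. Throughout, $c$ denotes a positive absolute constant that may change between appearances.

### B. Static Coherent Risk Measures

Lower-tail CVaR is $\mathrm{CVaR}_\alpha(X)=\inf\{\mathbb E[qX]:0\le q\le1/\alpha,\ \mathbb Eq=1\}$. We consider

$$\rho(X)=\inf_{\mu\in\mathcal M}\int\mathrm{CVaR}_\alpha(X)\,\mu(d\alpha),$$

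where $\mathcal M$ is any nonempty set of probability measures on $(0,1]$. By Kusuoka's theorem [18], [19], these are exactly the law-invariant functionals of bounded variables on a standard atomless space that are monotone, translation equivariant, positively homogeneous and superadditive.

For $p\ge0$, let

$$G_\mu(p)=\int\min\{1,p/\alpha\}\,\mu(d\alpha),\qquad g(p)=\sup_{\mu\in\mathcal M}G_\mu(p),$$

and define $\omega$ as in Section I. For CVaR, $g(p)=\min\{1,p/\alpha\}$ and $\omega(z)=\min\{1,\sqrt{z/\alpha}\}$.

**Lemma II.1 (Properties of the risk measure).**

(a) We have $\min\{1,p\}\le g(p)\le\omega(p)\le1$. Each $f\in\{g,\omega\}$ is nondecreasing and subadditive, and $f(\lambda p)\le\lambda f(p)$ for $\lambda\ge1$. If $\sum_{k\le K}p_k\le K\bar p$ with $\bar p>0$, then $\sum_kf(p_k)\le2Kf(\bar p)$.

(b) If $Y\ge0$, then $\rho(X+Y)\le\rho(X)+\int_0^\infty g(\Pr(Y>t))\,dt$.

(c) Suppose $X$ vanishes outside an event $E$ of probability $p$ and $\mathbb E[X\mid E]=-a\le0$. Then $\rho(X)\le-a\,g(p)$, with equality if $X$ is constant on $E$.

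## III. Model and Problem Formulation

### A. Reward Model and Preference Feedback

Returns are measured relative to a fixed feasible reference $\tau_0$.

**Assumption III.1 (Reward class).** The return $r^\star$ belongs to a known compact class $\mathcal R$ of functions $\mathcal T\to[-B,B]$.

The *linear class* of [1] consists of the functions $z(\tau)^\top\theta$. Here $z(\tau)\in\mathbb R^d$ is a sum of known stage features, centered at $\tau_0$, with $\|z(\tau)\|_2\le1$. The parameter ranges over a compact convex set with $\|\theta\|_2\le B$.

**Assumption III.2 (Preference link).** The link $\sigma:\mathbb R\to[0,1]$ is known and differentiable. For all $r,r'\in\mathcal R$ and $\tau$, we have $\sigma'\ge\kappa>0$ between $r(\tau)$ and $r'(\tau)$. After decreasing $\kappa$ if needed, $\kappa B\le1$.

After executing $\tau_k$, the learner may select one trajectory $q_k$ from $\tau_1,\dots,\tau_k$ and compare it with $\tau_0$. It may request at most $M\le K$ comparisons in total. The trajectory of any one episode may be selected at most $R\in\{1,2,\dots,\infty\}$ times.

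Conditionally on everything that precedes it, the clean label $L_k$ is Bernoulli with mean $\sigma(r^\star(q_k))$. Thus repeated comparisons receive fresh labels.

### B. Adversarial Post-Label Corruption

The adversary knows the instance and sees the history, the query and $L_k$. It may randomize, and it chooses the observed label $O_k\in\{0,1\}$. On every sample path, $O_k\ne L_k$ at most $C$ times.

The learner is given a *declared budget* $\bar C\ge\max\{C,1\}$. The choice $\bar C=M$ is always valid and requires no information about the adversary. Transitions are uncorrupted and use fresh randomness.

### C. Regret Formulation

Write $J_{P,f}(\pi)$ for $\rho(f(\tau))$ when $\tau$ is generated by $\pi$ under $P$. Then

$$\mathrm{Regret}(K)=\sum_{k=1}^K\Delta_k,\qquad \Delta_k=\max_\pi J_{P^\star,r^\star}(\pi)-J_{P^\star,r^\star}(\pi_k).$$

## IV. Replay-RLHF Algorithm

### A. Widths and Complexity

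Given queries $q_i$ and weights $w_i\in[0,1]$, define

$$\|e\|_k^2=4B^2+\sum_{i<k}w_ie(q_i)^2,\qquad W_k(\tau)=\sup_{e\in\mathcal R-\mathcal R}\frac{|e(\tau)|}{\|e\|_k},\qquad v_k=W_k(q_k).$$

Let $D\ge1$ bound $\sum_{k\le K}w_kv_k^2$ over all sequences of queries and weights. This is a weighted eluder dimension in the sense of [6]. Since $\|e\|_{k+1}^2\le(1+w_kv_k^2)\|e\|_k^2$, we have

$$|e(\tau)|\le W_k(\tau)\|e\|_k,\qquad \frac{W_k(\tau)}{\sqrt{1+w_kv_k^2}}\le W_{k+1}(\tau)\le W_k(\tau)\le1,\qquad\sum_kw_kv_k^2\le D.\tag{2}$$

The analysis uses no other property of $W_k$.

Fix $\delta\in(0,1)$. Let $\mathcal N$ be the size of a sup-norm $(B/K)$-cover of $\mathcal R$, and put

$$\Lambda=\log(3\mathcal N/\delta),\qquad \ell=\log(3K/\delta).$$

For the linear class, $\mathcal N\le(3K)^d$. One may also use $W_k(\tau)=\|z(\tau)\|_{\Sigma_k^{-1}}$ with $\Sigma_k=I+\sum_{i<k}w_iz(q_i)z(q_i)^\top$. Then (2) holds with $D=2d\log(1+K/d)$, by the elliptical potential lemma [20, Lemma 11].

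### B. Estimator and Planner

Let $\Psi'=\sigma$. The estimator is

$$\hat r_k\in\arg\min_{r\in\mathcal R}\sum_{i<k}w_i\big[\Psi(r(q_i))-O_i\,r(q_i)\big].\tag{3}$$

For the logistic link, this is weighted maximum likelihood. The parameters of the algorithm are

$$u_0=\sqrt{D/M},\qquad \chi=\max\{u_0,\sqrt\Lambda/\bar C\},\qquad\beta=8\chi\bar C/\kappa.\tag{4}$$

**Algorithm 1 (Replay-RLHF).** Start with an empty buffer. For $k=1,\dots,K$:

1. **Estimation.** Compute $\hat r_k$. Let $u_k$ be the maximum of $u_0$ and the widths $W_k(\tau)$ of the buffered trajectories.
2. **Planning.** Execute $\pi_k\in\arg\max_\pi J_{P^\star,\hat r_k+b_k}(\pi)$, where
$$b_k(\tau)=\min\{2B,\beta W_k(\tau)\}\,\mathbf 1\{W_k(\tau)>2u_k\}.$$
3. **Selection.** Add $\tau_k$ to the buffer. Let $q_k$ be a buffered trajectory of largest width, and put $v_k=W_k(q_k)$.
4. **Comparison.** If $v_k\le u_0$, request nothing and set $w_k=0$. Otherwise set $w_k=\min\{1,\chi/v_k\}$ and request $O_k$.
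5. **Retirement.** Remove $q_k$ from the buffer if it has now been used $R$ times.

Each comparison has $w_kv_k^2=\min\{v_k^2,\chi v_k\}>D/M$. By (2), the algorithm therefore makes at most $M$ comparisons. As in [1], we assume exact optimization with measurable tie-breaking. Here the planner optimizes $\rho$ for one given trajectory reward.

### C. Why Reuse the Trajectories?

Every buffered trajectory has width at most $u_k$. The comparison of episode $k$ makes progress at that width, whatever trajectory the episode produces. An error that is uniformly of order $u_k$ changes any risk measure by only that order.

An episode with $W_k(\tau_k)>2u_k$ is a *surprise*. It doubles the largest width in the buffer. That width can fall again only through information gain or retirement, and both are limited.

## V. Regret Analysis with Known Transitions

### A. Upper Bound

We first control the estimator, then one episode, and finally the number of surprises.

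**Lemma V.1 (Estimation error).** With probability at least $1-\delta/3$, for all $k\le K$,
$$\|\hat r_k-r^\star\|_k\le\beta_C:=4(\sqrt\Lambda+\chi C)/\kappa.$$

The quantity $\beta_C$ involves the actual budget, and $\beta_C\le\beta$. Let $\Pr_k$ denote probability conditional on the past before episode $k$.

**Lemma V.2 (One-episode regret).** On the event of Lemma V.1,
$$\Delta_k\le4\beta_Cu_k+2\int_0^{2B}g\big(\Pr\nolimits_k(b_k(\tau_k)>t)\big)\,dt.$$

**Lemma V.3 (Number of surprises).** Suppose $K^{-1/2}\le u_0\le1$. Let $n(a)$ be the number of comparisons with $v_k>a$. For every $a\ge0$ and on every sample path,
$$\#\big\{k:W_k(\tau_k)>\max\{2u_k,a\}\big\}\le D+\Big(1+\frac{n(a/2)}R\Big)\log K.$$

For the main theorem, put

$$x=\min\Big\{1,\frac{D\Lambda}{\kappa^2B^2M}\Big\},\qquad y_C=\min\Big\{1,\frac{DC}{\kappa BM}\Big\},\qquad\nu=\frac M{RK}.\tag{5}$$

**Theorem V.4 (Known-transition regret).** Under Assumptions III.1 and III.2, for every $\rho$ and every adversary with $C\le\bar C$, Algorithm 1 satisfies, with probability at least $1-\delta$,

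$$\mathrm{Regret}(K)\le cBK\Big[\sqrt x+y_C+\ell^2\big(\omega(\nu x)+g(\nu y_{\bar C})+g(D/K)\big)\Big].$$

The declared budget appears only in $g(\nu y_{\bar C})$, which is at most $g(\nu)$. With unlimited reuse this term vanishes, and the algorithm simplifies.

**Corollary V.5 (No weights and no tuning).** Let $M=K$ and $R=\infty$. Run Algorithm 1 with $u_0=K^{-1/2}$, unit weight on every comparison, and $b_k=2B\,\mathbf 1\{W_k>2u_k\}$. Allow the mean of each clean label to differ from $\sigma(r^\star(q_k))$ by at most $\zeta$. With probability at least $1-\delta$,

$$\mathrm{Regret}(K)\le c\,\frac{\sqrt{D\Lambda K}+DC+\zeta K\sqrt D}\kappa+c\,\ell BK\,g(D/K).$$

The algorithm uses none of $C,\zeta,\kappa,D,\Lambda$.

**Remark V.6 (A moving reference suffices).** Consider the linear class with $\sigma'\ge\kappa$ on $[-2B,2B]$, and allow stored trajectories to serve as references. In Corollary V.5, compare $\tau_k$ with $q_k$ or $\tau_0$, whichever feature difference has the larger $\Sigma_k^{-1}$-norm. By the triangle inequality, this norm lies in $[v_k/2,2v_k]$, and every earlier difference has norm at most $2u_k$. The proof uses nothing else about the queries, so the bound holds with a larger constant. In this variant every comparison involves the current rollout.

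### B. Lower Bound

Let $\mathrm{Reg}_C$ be a learner's largest expected regret over finite MDPs with known transitions, linear classes of dimension $d$, and adversaries with budget $C$.

**Theorem V.7 (Lower bounds).** Let $d\ge3$. Suppose $\sigma(0)=1/2$, and that $\kappa\le\sigma'\le2\kappa$ and $1/4\le\sigma\le3/4$ on $[-B,B]$. Define $x,y_C$ by (5) with $D=\Lambda=d$. For every $\rho,K,M,R$ and every learner, the following hold.

(a) For every $C\ge0$,
$$\mathrm{Reg}_C\ge cBK\big[\sqrt x+y_C+\omega(\nu x)+g(\nu y_C)+g(d/K)\big].$$

(b) For every $\bar C$ and $p\in(0,1/2]$,
$$\mathrm{Reg}_{\bar C}<\frac{BKg(p)}{16}\quad\Longrightarrow\quad\mathrm{Reg}_0\ge\frac{(d-1)\bar C}{16\kappa R}\cdot\frac{g(p)}p.$$

The link conditions hold for the logistic link with $B=1$. They also hold for a link that is affine with slope $\kappa$ on $[-B,B]$, whenever $\kappa B\le1/4$.

**Corollary V.8 (Minimax regret).** Under the conditions of Theorem V.7, the minimax regret with a known budget is (1). For CVaR, let $M_\alpha=\min\{M,\alpha RK\}$. For all $C\le\bar C$, Algorithm 1 has expected regret

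$$\widetilde O\Big(\frac{dK}{\kappa\sqrt{M_\alpha}}+\frac{dCK}{\kappa M}+\frac{dB}\alpha+\frac1{\alpha R}\min\Big\{\frac{d\bar C}\kappa,BM\Big\}\Big).\tag{6}$$

Each of the first three terms, capped at $BK$, is necessary for every learner. The last is necessary, even when no label is flipped, for every learner with $\mathrm{Reg}_{\bar C}<BK/32$.

Thus (6) gives the full trade-off for CVaR among learners that tolerate $\bar C$ flips. For $R=1$, it exhibits the impossibility of adaptation known from [3], [4]. For $M=K$ and $R\ge\sqrt K/\alpha$, the choice $\bar C=K$ is optimal for all $C$ at once. The obstruction disappears because a bad trajectory can be re-examined without being executed again.

## VI. Extension to Unknown Transition Kernels

### A. Transition Confidence Sets

Let $d_{\rm H}^2(p,q)=\sum_s(\sqrt{p(s)}-\sqrt{q(s)})^2$ and $\ell_P=\log(6HSAK/\delta)$. Let $N_{k,h}(s,a)$ count the visits before episode $k$. Let $\hat P_{k,h}$ be the empirical kernel, with unvisited rows chosen arbitrarily. The set $\mathcal P_k$ consists of all kernels satisfying

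$$d_{\rm H}^2\big(\hat P_{k,h}(\cdot|s,a),P_h(\cdot|s,a)\big)\le\frac{(S+1)\ell_P}{\max\{1,N_{k,h}(s,a)\}}\quad\text{for all }h,s,a.$$

### B. Unknown-Transition Algorithm

**Algorithm 2** is Algorithm 1 with the planning step replaced by
$$(\pi_k,P_k)\in\arg\max_{\pi,\ P\in\mathcal P_k}J_{P,\hat r_k+b_k}(\pi).$$
All executed trajectories update the counts.

### C. Transition Error under Coherent Risk

The function $\omega$ also controls errors in the dynamics.

**Lemma VI.1 (Risk simulation).** If $f$ takes values in an interval of length $m$, then for all $\pi,P,Q$,
$$|J_{P,f}(\pi)-J_{Q,f}(\pi)|\le4m\,\omega\Big(10\,\mathbb E_{P,\pi}\sum_{h}d_{\rm H}^2\big(P_h(\cdot|s_h,a_h),Q_h(\cdot|s_h,a_h)\big)\Big).$$

**Theorem VI.2 (Unknown-transition regret).** With probability at least $1-\delta$, Algorithm 2 satisfies the bound of Theorem V.4 with the additional term
$$cBK\,\omega\big(HS^2A\,\ell_P^2/K\big).$$

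For CVaR this term is $\widetilde O(BS\sqrt{HAK/\alpha})$, which improves the leading transition term of [1] by a factor $\sqrt{H/\alpha}$. It does not involve $C$ or $R$. We do not claim that its dependence on $S$ is optimal, and a better dependence is known for CVaR with observed rewards [13], [14].

## VII. Conclusion

We have determined the minimax regret of RLHF with flipped labels for linear rewards, known transitions, every law-invariant coherent risk measure, and every budget of comparisons and reuse. Tail amplification and the need to know the flip budget are both real without reuse, and both disappear with enough of it. The results are statistical: we have not given a polynomial-time planner. The lower bounds concern links whose slope is comparable to $\kappa$, and they leave the best dependence on $\kappa$ open for strongly saturating links.

## Appendix A: Proofs for Known Transitions

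We use one standard inequality. If $Z_k\in[0,1]$ are adapted with conditional means $\mu_k$, then with probability at least $1-\delta'$,

$$\sum_k\mu_k\le2\sum_kZ_k+2\log(1/\delta').\tag{7}$$

Indeed, $e^{-z}\le1-z/2$ on $[0,1]$, so $\exp\sum_{i\le k}(\mu_i/2-Z_i)$ is a supermartingale. Markov's inequality gives (7).

### A. Proof of Lemma II.1

(a) Each $G_\mu$ is concave and nondecreasing, vanishes at zero, and lies between $\min\{1,p\}$ and $1$. Monotonicity and the scaling inequality pass to $g$ and $\omega$. Taking $t=1$ gives $g\le\omega$. The two properties imply subadditivity and $f(p)\le(1+p/\bar p)f(\bar p)$. Summing the latter proves the last claim.

(b) For $X\le m$, the quantile formula for CVaR gives

$$\int\mathrm{CVaR}_\alpha(X)\,\mu(d\alpha)=m-\int_0^\infty G_\mu(\Pr(m-X>t))\,dt.\tag{8}$$

Hence $\rho(-Y)\ge-\int_0^\infty g(\Pr(Y>t))\,dt$. Combine this with $\rho(X)\ge\rho(X+Y)+\rho(-Y)$.

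(c) In the definition of CVaR, take $q=\min\{1/p,1/\alpha\}$ on $E$ and spread the remaining mass evenly outside $E$. This gives $\mathrm{CVaR}_\alpha(X)\le-a\min\{1,p/\alpha\}$. Integrate and take the infimum over $\mu$. The equality case follows from (8). ∎

### B. Proof of Lemma V.1

*Basic inequality.* Put $e=\hat r_k-r^\star$, $e_i=e(q_i)$ and $\xi_i=L_i-\sigma(r^\star(q_i))$. Sums run over the comparisons before episode $k$. Comparing $\hat r_k$ with $r^\star$ in (3) and using $\Psi''\ge\kappa$ gives

$$\frac\kappa2\sum w_ie_i^2\le\sum w_i\xi_ie_i+\sum_{O_i\ne L_i}w_i|e_i|.\tag{9}$$

*Noise.* Fix $r'$ in the cover and let $e'=r'-r^\star$. By Hoeffding's lemma and $w_i^2\le w_i$,
$$\exp\Big(\kappa\sum w_i\xi_ie'(q_i)-\frac{\kappa^2}8\sum w_ie'(q_i)^2\Big)$$
is a supermartingale. By Ville's inequality and a union bound, it stays below $e^\Lambda$ for all $k$ and all $r'$, with probability at least $1-\delta/3$. Choosing $r'$ within $B/K$ of $\hat r_k$ yields

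$$\sum w_i\xi_ie_i\le\frac\kappa4\sum w_ie_i^2+\frac{\kappa B^2}4+\frac\Lambda\kappa+B.$$

Substitute this in (9) and use $\kappa B\le1$ and $\Lambda\ge1$:

$$\|e\|_k^2\le\frac{13\Lambda}{\kappa^2}+\frac4\kappa\sum_{O_i\ne L_i}w_i|e_i|.\tag{10}$$

*Corruption.* By (2), $w_i|e_i|\le w_iv_i\|e\|_i\le\chi\|e\|_k$. The last sum is therefore at most $\chi C\|e\|_k$. Solving the quadratic inequality proves the lemma. ∎

### C. Proof of Lemma V.2

We have $|\hat r_k-r^\star|\le\min\{2B,\beta_CW_k\}$ and $\beta_C\le\beta$. Considering $W_k\le2u_k$ and $W_k>2u_k$ separately gives

$$|\hat r_k-r^\star|\le2\beta_Cu_k+b_k\quad\text{on }\mathcal T.\tag{11}$$

Let $\pi^\star$ be optimal, and omit $P^\star$ from the notation. Monotonicity, translation equivariance and the choice of $\pi_k$ give

$$J_{r^\star}(\pi^\star)\le J_{\hat r_k+b_k}(\pi^\star)+2\beta_Cu_k\le J_{\hat r_k+b_k}(\pi_k)+2\beta_Cu_k\le J_{r^\star+2b_k}(\pi_k)+4\beta_Cu_k.$$

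Apply Lemma II.1(b) with $Y=2b_k$. ∎

### D. Proof of Lemma V.3

Since $W_k\le1$, we may assume $a<1$. Define

$$U_k=\max\{u_k,a/2\},\qquad V_k=\max\{v_k,u_0,a/2\}.$$

Both lie in $[K^{-1/2},1]$. Adding $\tau_k$ only enlarges the buffer, so $V_k\ge U_k$. In each episode counted by the lemma, $V_k>2U_k$.

We now bound $U_{k+1}$ from below. There are three cases.

1. If $v_k\le\max\{u_0,a/2\}$, then $U_{k+1}\ge V_k$.
2. If $v_k>\max\{u_0,a/2\}$ and $q_k$ is not retired, then (2) gives $U_{k+1}\ge W_{k+1}(q_k)\ge V_ke^{-w_kv_k^2/2}$.
3. If $v_k>\max\{u_0,a/2\}$ and $q_k$ is retired, then $U_{k+1}\ge K^{-1/2}V_k$.

In case 3, the retired trajectory has been queried $R$ times. Widths are nonincreasing, so each of these queries had width above $a/2$. Different retirements use disjoint sets of queries. Hence case 3 occurs at most $n(a/2)/R$ times.

Let $m$ be the count in the lemma. Telescoping and (2) give

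$$0\ge\log U_{K+1}\ge-\frac{\log K}2+m\log2-\frac D2-\frac{n(a/2)}R\cdot\frac{\log K}2.$$

Since $2\log2\ge1$, the claim follows. ∎

### E. Proof of Theorem V.4

Let $X$ and $Y_C$ be the ratios in (5) before capping at one. Regret never exceeds $2BK$, so we may assume $X,Y_C\le1$. Then $K^{-1/2}\le u_0\le1$. We sum the two terms in Lemma V.2.

*Buffer widths.* In an episode without a comparison, $u_k=u_0$. In the other episodes, $u_k\le v_k$. By (2) and Cauchy–Schwarz, the comparisons with $v_k\le\chi$ have total width at most $\sqrt{DM}$. The remaining comparisons have total width at most $D/\chi\le\sqrt{DM}$. Thus $\sum_ku_k\le3Ku_0$. Since $\chi C\le u_0C+\sqrt\Lambda$,

$$4\beta_C\sum_ku_k\le48BK\big(2\sqrt X+Y_C\big).\tag{12}$$

*Comparisons at each scale.* Let $\eta_j=2^{-j}$ for $1\le j\le j_*=\lceil\log_2K\rceil$, and put $n_j=n(B\eta_j/\beta)$. By (2), $n(a)\le\min\{M,D/a^2+D/(\chi a)\}$. From (4), $\chi^2\bar C^2\le\Lambda+D\bar C^2/M$. Therefore

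$$\frac{n_j}M\le\min\Big\{1,\ \frac{64X}{\eta_j^2}+\Big(\frac{8Y_{\bar C}}{\eta_j}\Big)^2+\frac{8Y_{\bar C}}{\eta_j}\Big\}\le\frac{64x}{\eta_j^2}+\frac{16y_{\bar C}}{\eta_j}.\tag{13}$$

The second step uses $\min\{1,z^2+z\}\le2z$.

*Surprises at each scale.* Let $p_{k,j}=\Pr_k(b_k(\tau_k)>2B\eta_j)$. This event implies $W_k(\tau_k)>\max\{2u_k,2B\eta_j/\beta\}$. Apply Lemma V.3 and (7), with a union bound over $j$. With probability at least $1-\delta/3$, for all $j$,

$$\frac1K\sum_kp_{k,j}\le6\ell\Big(\frac DK+\nu\,\frac{n_j}M\Big).$$

By (13) and Lemma II.1(a),

$$\begin{aligned}\eta_j\sum_kg(p_{k,j})&\le c\ell K\eta_j\Big[g(D/K)+g(\nu x/\eta_j^2)+g(\nu y_{\bar C}/\eta_j)\Big]\\&\le c\ell K\big[g(D/K)+\omega(\nu x)+g(\nu y_{\bar C})\big].\end{aligned}$$

*Summation.* A dyadic partition of $[0,2B]$ gives

$$\int_0^{2B}g\big(\Pr\nolimits_k(b_k(\tau_k)>t)\big)dt\le\frac{2B}K+2B\sum_{j\le j_*}\eta_jg(p_{k,j}).$$

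Sum over $k$, use $j_*\le2\ell$ and $Kg(D/K)\ge1$, and add (12). ∎

### F. Proof of Corollary V.5

Center $\xi_i$ at the actual conditional mean of $L_i$. The right side of (9) then gains the term $\zeta\sum|e_i|\le\zeta\sqrt K\|e\|_k$.

No trajectory is retired, so every earlier query is still in the buffer. Thus $|e_i|\le u_k\|e\|_k$, and the argument for (10) gives

$$\|\hat r_k-r^\star\|_k\le\beta_k':=4\big(\sqrt\Lambda+Cu_k+\zeta\sqrt K\big)/\kappa.$$

Inequality (11) holds with $\beta_k'$ in place of $\beta_C$. Hence
$$\Delta_k\le4\beta_k'u_k+4Bg(p_k),\qquad p_k=\Pr\nolimits_k(W_k(\tau_k)>2u_k).$$

By (2), $\sum_ku_k^2\le D+1$, and so $\sum_ku_k\le\sqrt{K(D+1)}$. Lemma V.3 with $a=0$ and (7) give $\sum_kp_k\le6\ell D$ with probability at least $1-\delta/3$. Sum over $k$ and apply Lemma II.1(a). ∎

### G. Proof of Theorem V.7

Let $m=d-1$, and let $e_0,\dots,e_m$ be the standard basis. The parameter set is the ball of radius $B$.

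In both constructions, the first transition enters a *hazard* with probability $p\le1/2$, whatever the action. Otherwise it enters an absorbing state with zero features, and this path is the reference. All returns are nonpositive, so Lemma II.1(c) applies to every randomized policy.

*Statistical terms.* The hazard is a chain of $m$ steps. Action $a_h\in\{\pm1\}$ at its $h$-th step has feature $(e_0/m+a_he_h/\sqrt m)/\sqrt2$, so every trajectory feature has norm at most one. For $\epsilon\in\{\pm1\}^m$ and $\Delta\le B/2$, take

$$\theta_\epsilon=\sqrt2\,\Delta\Big(-e_0+\sum_h\epsilon_he_h/\sqrt m\Big).$$

This has norm $2\Delta\le B$. Each step with $a_h\ne\epsilon_h$ loses $2\Delta/m$, and the optimal value is zero. Hence

$$\Delta_k\ge\frac{2\Delta g(p)}m\sum_h\Pr\nolimits_{\pi_k}(a_h\ne\epsilon_h\mid\text{hazard}).$$

Changing one sign $\epsilon_h$ affects only the labels of hazard trajectories. It changes their means by at most $4\kappa\Delta/m$, so each such label contributes at most $86\kappa^2\Delta^2/m^2$ to the KL divergence. The expected number of these labels is at most $n=\min\{M,RpK\}$.

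Choose $\Delta=\min\{B/2,\ m/(14\kappa\sqrt n)\}$. By the chain rule and Pinsker's inequality, the histories under neighboring sign vectors are within total variation $1/2$. Averaged over $\epsilon$, each error probability above is therefore at least $1/4$. Consequently $\mathrm{Reg}_0\ge K\Delta g(p)/2$, that is,

$$\mathrm{Reg}_0\ge cBK\,g(p)\min\Big\{1,\sqrt{\frac{x}{\min\{1,p/\nu\}}}\Big\}.$$

Taking $p=1/2$ gives the term $\sqrt x$. If $\nu>0$, take $p=\frac12\min\{1,\nu x/t^2\}$ for $t\in(0,1]$. This gives $cBK\,t\,g(\nu x/t^2)$, and the supremum over $t$ gives the term $\omega(\nu x)$.

*Corruption terms.* Now let $H=2$ and $0<\Delta\le B$. Action $i\in\{0,\dots,m\}$ leads to hazard state $i$ with probability $p$. State $0$ has feature $e_0/\sqrt8$, and state $i\ge1$ has feature $(e_0+e_i)/\sqrt2$. Consider

$$\theta^0=-\Delta e_0/\sqrt2,\qquad\theta^i=\Delta(e_i-e_0)/\sqrt2\quad(1\le i\le m).$$

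Under $\theta^0$, state $0$ returns $-\Delta/4$ and the other hazard states return $-\Delta/2$. Under $\theta^i$, the return of state $i$ rises to zero and nothing else changes.

Let $T_i$ count the plays of action $i$, and put $T=\mathbb E_0\sum_{i\ge1}T_i$, where $\mathbb E_0$ refers to $\theta^0$ without corruption. By Lemma II.1(c), the expected regrets under $\theta^0$ and $\theta^i$ are at least

$$\frac{\Delta g(p)}4\,T\qquad\text{and}\qquad\frac{\Delta g(p)}4\,(K-\mathbb E_iT_i),\tag{14}$$

respectively.

Couple all runs by sharing the learner's randomness, the transitions, and uniform variables $\Upsilon_k$. A clean label is one when $\Upsilon_k$ is at most its mean. Under $\theta^i$, the adversary flips a label of state $i$ whenever $\sigma(-\Delta/2)<\Upsilon_k\le1/2$, until its budget is spent. It can implement this rule by tossing a private coin on labels equal to one.

Each query of state $i$ calls for a flip with probability at most $\kappa\Delta$. The runs under $\theta^0$ and $\theta^i$ can differ only if the former visits state $i$ and calls for more than $C$ flips there. Let $\psi_i$ be the probability that they differ.

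Under $\theta^0$, the expected number of visits to states $i\ge1$ is $pT$. The expected number of queries of these states is at most $\min\{RpT,M\}$. Markov's inequality gives

$$\frac1m\sum_i\psi_i\le\frac1m\min\Big\{pT,\ \frac{\kappa\Delta RpT}{C+1},\ \frac{\kappa\Delta M}{C+1}\Big\}.\tag{15}$$

For $R=\infty$, omit the middle entry. We also have $\mathbb E_iT_i\le\mathbb E_0T_i+K\psi_i$ and $T/m\le K/2$. Thus, if the right side of (15) is at most $1/4$, averaging (14) over $i$ gives

$$\mathrm{Reg}_C\ge\Delta Kg(p)/16.\tag{16}$$

For $C\ge1$, take $p=1/2$ and $\Delta=\min\{B,mC/(4\kappa M)\}$. The third entry of (15) ensures (16), which proves the term $y_C$.

Next take $\Delta=B$. Either (16) holds, or the first two entries of (15) both exceed $m/4$. In the second case, (14) gives

$$\mathrm{Reg}_0\ge\frac{g(p)}{16p}\max\Big\{mB,\frac{mC}{\kappa R}\Big\}.\tag{17}$$

This dichotomy proves (b).

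Finally, choose $p=\frac12\min\{1,d/K\}$, or $p=\nu y_C/2$ when this is positive. For either choice the right side of (17) is at least $BKg(p)/16$. Since $\mathrm{Reg}_C\ge\mathrm{Reg}_0$, we obtain the terms $g(d/K)$ and $g(\nu y_C)$. The maximum of five terms is at least their average, which proves (a). ∎

### H. Proof of Corollary V.8

Take $\delta=1/K$ in Theorem V.4, so that $D,\Lambda=\widetilde O(d)$. Lemma II.1(a) moves the logarithmic factors outside $g$ and $\omega$. With $\bar C=\max\{C,1\}$, the result matches Theorem V.7(a). For $C=0$, use $g(\nu y_1)\le\omega(\nu x)$.

Substituting the CVaR formulas for $g$ and $\omega$ gives (6). Necessity of its first three terms follows from Theorem V.7(a). Necessity of the last follows from Theorem V.7(b) with $p=\alpha/2$. ∎

## Appendix B: Proofs for Unknown Transitions

### A. Proof of Lemma VI.1

*Trajectory laws.* Subadditivity of squared Hellinger distance is known [21], [22], and we include a short proof. Under $(P,\pi)$, set $Z_0=1$ and

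$$Z_h=\prod_{j\le h}\sqrt{\frac{Q_j(s_{j+1}|s_j,a_j)}{P_j(s_{j+1}|s_j,a_j)}}.$$

Let $\varepsilon_h$ be half the squared Hellinger distance between the rows at $(s_h,a_h)$. Given the history through $a_h$, the mean of $Z_h$ is $Z_{h-1}(1-\varepsilon_h)$. Moreover, $Z_h^2$ is a supermartingale.

Let $T$ be the first time that $Z_h>2$, or $H$ if there is none. Then

$$\xi:=1-\mathbb EZ_T=\mathbb E\sum_{h\le T}Z_{h-1}\varepsilon_h\le2\,\mathbb E\sum_h\varepsilon_h,\qquad\mathbb E(Z_T-1)^2\le2\xi.$$

Since $z\le2(z-1)^2$ for $z\ge2$,
$$\mathbb EZ_T-\mathbb EZ_H\le\mathbb E[Z_T\mathbf 1\{Z_T>2\}]\le4\xi.$$

The squared Hellinger distance between the trajectory laws equals $2(1-\mathbb EZ_H)\le10\xi$. It is thus at most the argument of $\omega$ in the lemma, which we denote by $\eta^2$. We may assume $\eta>0$.

*Risk values.* The probabilities $p\le p'$ that the two laws assign to any event satisfy $\sqrt{p'}\le\sqrt p+\eta$. If $p\le\eta^2$, then $G_\mu(p')\le g(4\eta^2)\le4\omega(\eta^2)$. If $p>\eta^2$, concavity gives

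$$G_\mu(p')-G_\mu(p)\le g(p)\frac{p'-p}p\le\frac{3\eta}{\sqrt p}\,g(p)\le3\omega(\eta^2).$$

Integrate using (8) and take the infimum over $\mu$. ∎

### B. Proof of Theorem VI.2

*Confidence sets.* For $n$ independent samples from a distribution $p$ on $S$ points, the method of types [23] gives
$$\Pr\big(\mathrm{KL}(\hat p\,\|\,p)>t\big)\le(n+1)^Se^{-nt}.$$
Also, $d_{\rm H}^2\le\mathrm{KL}$. Apply this to the first $n$ samples of each row, and take a union bound over rows and $n\le K$. For an unvisited row the radius is at least $2$, so it imposes no constraint. Thus $P^\star\in\mathcal P_k$ for all $k$, with probability at least $1-\delta/6$.

*One episode.* Define
$$\Gamma_k=\sum_h\frac1{\max\{1,N_{k,h}(s_h,a_h)\}}$$
along $\tau_k$, and let $\mu_k$ be its conditional mean. Corresponding rows of $P_k$ and $P^\star$ have squared Hellinger distance at most four times their radius.

The function $\hat r_k+b_k$ takes values in $[-B,3B]$. Optimism and Lemma VI.1 give

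$$J_{P^\star,\hat r_k+b_k}(\pi^\star)\le J_{P_k,\hat r_k+b_k}(\pi_k)\le J_{P^\star,\hat r_k+b_k}(\pi_k)+16B\,\omega\big(40(S+1)\ell_P\mu_k\big).$$

Hence Lemma V.2 holds with this last term added. Lemmas V.1 and V.3 and the summation in Theorem V.4 do not depend on how $\pi_k$ is chosen.

*Summation.* Grouping visits by row gives $\sum_k\Gamma_k\le HSA(2+\log K)$. Applying (7) to $\Gamma_k/H$ gives $\sum_k\mu_k\le cHSA\,\ell_P$ with probability at least $1-\delta/6$. By Lemma II.1(a), the added terms sum to at most $cBK\,\omega(HS^2A\ell_P^2/K)$. The four failure probabilities add up to $\delta$. ∎

## References

[1] X. Ni and L. Lai, "Robust risk-sensitive reinforcement learning from corrupted human feedback," arXiv:2609.38938, 2026.

[2] P. Christiano, J. Leike, T. Brown, M. Martic, S. Legg, and D. Amodei, "Deep reinforcement learning from human preferences," *NeurIPS*, 2017.

[3] I. Bogunovic, A. Losalka, A. Krause, and J. Scarlett, "Stochastic linear bandits robust to adversarial attacks," *AISTATS*, 2021.

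[4] J. He, D. Zhou, T. Zhang, and Q. Gu, "Nearly optimal algorithms for linear contextual bandits with adversarial corruptions," *NeurIPS*, 2022.

[5] Q. Di, J. He, and Q. Gu, "Nearly optimal algorithms for contextual dueling bandits from adversarial feedback," *ICML*, 2025.

[6] C. Ye, W. Xiong, Q. Gu, and T. Zhang, "Corruption-robust algorithms with uncertainty weighting for nonlinear contextual bandits and Markov decision processes," *ICML*, 2023.

[7] Y. Wang, Q. Liu, and C. Jin, "Is RLHF more difficult than standard RL?" *NeurIPS*, 2023.

[8] A. Schlaginhaufen, R. Ouhamma, and M. Kamgarpour, "Efficient preference-based reinforcement learning: Randomized exploration meets experimental design," *NeurIPS*, 2025.

[9] C. Yang, M. Lyu, G. Liu, and L. Lai, "Human feedback attack on online RLHF: Attack and robust defense," *IEEE Trans. Signal Process.*, 2025.

[10] M. Shi, Y. Liang, N. B. Shroff, and A. Swami, "Regret bounds for reinforcement learning from multi-source imperfect preferences," arXiv:2603.20453, 2026.

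[11] O. Avner, S. Mannor, and O. Shamir, "Decoupling exploration and exploitation in multi-armed bandits," *ICML*, 2012.

[12] C. Rouyer and Y. Seldin, "Tsallis-INF for decoupled exploration and exploitation in multi-armed bandits," *COLT*, 2020.

[13] K. Wang, N. Kallus, and W. Sun, "Near-minimax-optimal risk-sensitive reinforcement learning with CVaR," *ICML*, 2023.

[14] Y. Chen, "Continuity-free near-minimax leading-order regret for CVaR-UCBVI," arXiv:2608.28960, 2026.

[15] H. P. Wynn, "The sequential generation of D-optimum experimental designs," *Ann. Math. Statist.*, 1970.

[16] D. P. Woodruff and T. Yasuda, "High-dimensional geometric streaming in polynomial space," *FOCS*, 2022.

[17] V. Dani, T. P. Hayes, and S. M. Kakade, "Stochastic linear optimization under bandit feedback," *COLT*, 2008.

[18] S. Kusuoka, "On law invariant coherent risk measures," *Adv. Math. Econ.*, 2001.

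[19] E. Jouini, W. Schachermayer, and N. Touzi, "Law invariant risk measures have the Fatou property," *Adv. Math. Econ.*, 2006.

[20] Y. Abbasi-Yadkori, D. Pál, and C. Szepesvári, "Improved algorithms for linear stochastic bandits," *NeurIPS*, 2011.

[21] T. S. Jayram, "Hellinger strikes back: A note on the multi-party information complexity of AND," *APPROX-RANDOM*, 2009.

[22] D. J. Foster, Y. Han, J. Qian, and A. Rakhlin, "Online estimation via offline estimation: An information-theoretic framework," *NeurIPS*, 2024.

[23] T. M. Cover and J. A. Thomas, *Elements of Information Theory*, 2nd ed., Wiley, 2006, Ch. 11.
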